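\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algorithmic,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}
\title{How Many Averages Does Acceleration Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On composite convex problems with condition number $\kappa$, primal-dual averaging certifies optimality in $\tO(\kappa)$ iterations with one average and in $\tO(\sqrt\kappa)$ iterations with three. We show that the third average cannot be replaced by a better choice of predetermined weights. A method that alternately updates a primal and a dual average needs $\kappa/\operatorname{polylog}\kappa$ rounds to halve the duality gap, for every pair of time-varying weight sequences. This is tight up to logarithms, and it rules out any polynomial speedup from momentum, long steps, or a combination of the two. The barrier does not apply to random weights: in any norm, two randomly weighted averages produce a computable $\varepsilon$-certificate in $O(\kappa^{3/4}\log(1/\varepsilon))$ expected rounds. We also give a certificate for the known simultaneous two-average method and show that its rate is exact.
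\end{abstract}

\section{Introduction}
Many first-order methods use only two operations: computing a best response to a point, and mixing that response into a running average. Such methods need no proximal steps, work in any norm, and maintain a lower bound on the optimal value. We study them for the problem
\begin{equation}\label{eq:primal}
\phi_*=\min_{x\in\R^d}\{\phi(x):=f(x)+g(x)\},
\end{equation}
where $f:\R^d\to\R$ is convex and $L$-smooth, and $g$ is closed, proper and $\alpha$-strongly convex, with respect to a norm $\|\cdot\|$. We write $\kappa=L/\alpha$ and assume $\kappa\ge1$. The Fenchel dual is
\[
-\phi_*=\min_{s\in\R^d}\{\psi(s):=f^*(s)+g^*(-s)\}.
\]
A merely convex objective $f+h$ is reduced to \eqref{eq:primal} by taking $g=h+\alpha w$ and $\alpha=\varepsilon/(2M)$, where $w$ is $1$-strongly convex and $0\le w\le M$ on $\operatorname{dom}h$.

Burns and Liang \cite{BL} organize methods for \eqref{eq:primal} by their number of averages. Modified dual averaging (MDA) and generalized conditional gradient (GCG) use one and take $\tO(\kappa)$ iterations. The method of Zhao and Zhu \cite{ZZ}, called AggGCG in \cite{BL}, uses two and is no faster. Three-average acceleration (TAA) evaluates the gradient at a third, look-ahead average and takes $\tO(\sqrt\kappa)$ iterations. The adaptive acceleration of GCG in \cite{CX} likewise keeps a second primal sequence. These results concern particular algorithms. They do not say whether two averages could accelerate with better weights.

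There are good reasons to think they might. For $g=\frac\alpha2\|\cdot\|_2^2$, two alternating averages give the heavy-ball method, with gradient descent as a special case. Constant heavy-ball parameters do not accelerate \cite{GTD}, but time-varying ones do: silver stepsizes achieve $\tO(\kappa^{0.787})$ even without momentum \cite{AP}. That exponent is essentially optimal for gradient descent \cite{LY}. With momentum, the strongest lower bound we know for arbitrary schedules is due to Ma and Zhang \cite{MZ}. They prove an error of $\Omega(N^{-(1+\sqrt5)/2}/\log N)$ after $N$ steps on unconstrained smooth convex problems, which still allows substantial acceleration. In the same setting, He and Zhang \cite{HZ} obtain the rates $N^{-4/3}$ and $N^{-3/2}$ with random schedules. Alternation also speeds up mirror descent in bilinear games under higher-order smoothness \cite{WTP}.

\begin{table}[h]
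\centering
\begin{tabular}{cllll}
\toprule
\textbf{Averages}&\textbf{Method}&\textbf{Weights}&\textbf{Cert.\ Complexity}&\textbf{Ref}\\
\midrule
1&MDA, GCG&constant&$\tO(\kappa)$&\cite{BL}\\
\midrule
2&AggGCG&constant&$\tilde\Theta(\kappa)$&Proposition \ref{prop:agg}\\
2&alternating&any predetermined&$\tilde\Omega(\kappa)$&Theorem \ref{thm:lower}\\
2&alternating&random&$\tO(\kappa^{3/4})$&Theorem \ref{thm:upper}\\
\midrule
3&TAA&constant&$\tO(\kappa^{1/2})$&\cite{BL}\\
\bottomrule
\end{tabular}
\caption{Rounds needed to reduce the certificate \eqref{eq:cert} by a given factor. Tildes hide logarithms.}
\end{table}

\noindent\textbf{Our contributions}
We determine, up to logarithms, how many rounds two alternating averages with predetermined weights need to halve the gap of \eqref{eq:primal}. The answer is $\kappa$, the same as for one average. The two weight sequences are arbitrary and may depend on $\kappa$ and on the horizon. Thus even the partial acceleration available for quadratic $g$ disappears for general $g$. We then show that random weights reach $\kappa^{3/4}$ for every $g$ and every norm. The two theorems give a polynomial separation between deterministic and random schedules of the same iteration. Finally, we supply the certificate for AggGCG left open in \cite{BL}.

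\medskip
\noindent\textbf{Outline}
Section \ref{sec:prelim} defines the methods and the certificate. Sections \ref{sec:det} and \ref{sec:rand} treat predetermined and random weights, Section \ref{sec:sim} treats simultaneous updates, and Section \ref{sec:conc} lists what remains open. The two theorems are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}
The two best-response maps are $\nabla f$ and
\[
X(s):=\operatorname*{argmin}_x\{\inner sx+g(x)\}=\nabla g^*(-s).
\]
Let $\gap(y,s)=\phi(y)+\psi(s)$. This is the sum of $g(y)+g^*(-s)+\inner sy$ and $f(y)+f^*(s)-\inner sy$, so strong convexity of $g$ and $f^*$ gives
\begin{equation}\label{eq:gap}
\gap(y,s)\ge\frac\alpha2\|X(s)-y\|^2+\frac1{2L}\|\nabla f(y)-s\|_*^2.
\end{equation}

\begin{algorithm}[H]\caption{Two-average method}\label{alg:two}
\begin{algorithmic}
\REQUIRE $y_0\in\operatorname{dom}g$, $s_0\in\operatorname{dom}f^*$, weights $\theta_k,\eta_k\in[0,1]$
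\FOR{$k\ge1$}
\STATE $y_k=(1-\theta_k)y_{k-1}+\theta_kX(s_{k-1})$
\STATE $s_k=(1-\eta_k)s_{k-1}+\eta_k\nabla f(y_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Taking $\eta_k=1$ gives GCG, taking $\theta_k=1$ gives the MDA recursion, and the general case is double averaging in the style of \cite{NS}. In the game $\min_x\max_z\{g(x)+\inner zx-f^*(z)\}$, Algorithm \ref{alg:two} is alternating fictitious play in which each player weights the past as they like.

We use the certificate of \cite{BL}. Set $\chi_0=f^*(s_0)$. Whenever $\nabla f(y)$ is mixed into $s$, mix $f^*(\nabla f(y))=\inner{\nabla f(y)}y-f(y)$ into $\chi$ with the same weight. Then $\chi_k\ge f^*(s_k)$, the aggregated cutting-plane model $\Gamma_k=g+\inner{s_k}\cdot-\chi_k$ minorizes $\phi$, and
\begin{equation}\label{eq:cert}
\cC_k:=\phi(y_k)-\min\Gamma_k=\phi(y_k)+g^*(-s_k)+\chi_k\ \ge\ \gap(y_k,s_k)\ \ge\ \phi(y_k)-\phi_*.
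\end{equation}
If $s_0=\nabla f(y_0)$, then $\cC_k$ is computable without access to $f^*$.

\section{Predetermined Weights}\label{sec:det}
\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\kappa\ge CN\log_2^C(2N)$, and let $(\theta_k,\eta_k)_{k=1}^N$ be any weights in $[0,1]$. Then each of the following occurs for Algorithm \ref{alg:two} on some Euclidean instance of \eqref{eq:primal} with $L/\alpha=\kappa$ and bounded $\operatorname{dom}g$:
\begin{itemize}
\item[a)] $\gap(y_N,s_N)>\frac12\gap(y_0,s_0)$, and hence $\cC_N>\frac12\cC_0$;
\item[b)] $s_0=\nabla f(y_0)$ and $\phi(y_N)-\phi_*>\frac12(\phi(y_0)-\phi_*)$.
\end{itemize}
\end{theorem}
GCG with a constant weight halves both errors in $\tO(\kappa)$ rounds \cite[Section 3]{BL}, so the theorem is tight up to logarithms.

\medskip
\noindent\textbf{Proof Sketch.}
A schedule that always halved the gap would converge when repeated periodically. We construct instances with $\kappa=\tO(N)$ on which the error survives any prescribed number of periods.

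Regard each coordinate as a particle with position $y_i$ and momentum $-s_i$. Positions and momenta run on separate clocks, and averaging acts as friction. On a short stretch where the momentum clock is nearly stopped, a collision with a stiff wall gains energy. Otherwise we run an oscillator, realized by collisions with fresh particles so that its path never returns to itself. Either the schedule destabilizes the oscillator, or the path satisfies the convex interpolation inequalities with slack. In the second case the slack pays for pushing a new particle between consecutive gradient queries. Fewer queries mean larger pushes, and the total gain outweighs the friction. When the position clock runs far ahead, we hand the energy to the dual of this construction.

The use of one-sided Huber functions to pass motion between coordinates at selected checkpoints comes from lower bounds for stepsize schedules; see \cite{MZ} and the work of Jung et al.\ described there. Appendix \ref{app:lower} gives the proof.

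\section{Random Weights}\label{sec:rand}
The hard instance depends on exactly where the queries fall. The following schedule hides that information. It is fictitious play with uniform weights, except that each player's count of past rounds is randomly perturbed.

\begin{algorithm}[H]\caption{One epoch of jittered averaging}\label{alg:rand}
\begin{algorithmic}
\REQUIRE the current $(y,s,\chi)$, an integer $n$, and $a_0=b_0=n$
\FOR{$k=1,\dots,3n+1$}
\STATE Draw $a_k$ and $b_k$ independently and uniformly from $[n+k-1,n+k]$.
\STATE Run one round of Algorithm \ref{alg:two} with $\theta_k=1-a_{k-1}/a_k$ and $\eta_k=1-b_{k-1}/b_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $n=\lceil C\kappa^{3/4}\rceil$ for a large absolute constant $C$. On every instance of \eqref{eq:primal}, the certificate after $j$ epochs has expectation at most $2^{-j}\cC_0$. Hence $\cC_k\le\varepsilon$ is reached in $O(\kappa^{3/4}\log(2+\cC_0/\varepsilon))$ expected rounds.
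\end{theorem}
Inequality \eqref{eq:cert} holds for every realization, so only the running time is random. With $\alpha=\varepsilon/(2M)$, two averages give an $\varepsilon$-certificate for $f+h$ in $\tO(1+(ML/\varepsilon)^{3/4})$ expected rounds.

\medskip
\noindent\textbf{Proof Sketch.}
The weighted primal and dual parts of the certificate are integrals of the same payoff with opposite signs. Random query times make the two integrals cancel in expectation, up to a telescoping term and a relative error $O(\kappa^{3/2}/n^3)$ per round. Sampling one query time uniformly from each interval is the idea of He and Zhang \cite{HZ}, and the exponent $3/4$ corresponds to their rate $N^{-4/3}$. Their analysis expands a squared Euclidean distance. For general $g$ we randomize both clocks and work with the payoff instead. Appendix \ref{app:upper} gives the proof.

\section{Simultaneous Updates}\label{sec:sim}
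AggGCG updates both averages at once with a common weight:
\[
y_{k+1}=(1-\eta_k)y_k+\eta_kX(s_k),\qquad s_{k+1}=(1-\eta_k)s_k+\eta_k\nabla f(y_k).
\]
For $\eta_k=\eta:=1/(1+\kappa)$ it satisfies $\gap(y_k,s_k)\le(1-\eta)^k\gap(y_0,s_0)$; see \cite{ZZ} and \cite[Section 4]{BL}.

\begin{proposition}\label{prop:agg}
With $\eta_k=\eta$, AggGCG satisfies $\cC_k\le(1+k\eta)(1-\eta)^k\cC_0$. Moreover, on one fixed instance, every choice of the weights $\eta_k$ gives $\gap(y_k,s_k)\ge(1-\eta)^k\gap(y_0,s_0)$.
\end{proposition}
\begin{proof}
Let $x=X(s_k)$ and $z=\nabla f(y_k)$. Smoothness and Fenchel's equality give
\begin{align*}
f(y_{k+1})&\le(1-\eta)f(y_k)-\eta f^*(z)+\eta\inner zx+\tfrac{L\eta^2}2\|x-y_k\|^2,\\
g^*(-s_{k+1})&\le(1-\eta)g^*(-s_k)-\eta g(x)-\eta\inner zx+\tfrac{\eta^2}{2\alpha}\|z-s_k\|_*^2.
\end{align*}
Add $g(y_{k+1})\le(1-\eta)g(y_k)+\eta g(x)$ and the update of $\chi$. By \eqref{eq:gap}, $\cC_{k+1}\le(1-\eta)\cC_k+\kappa\eta^2\gap(y_k,s_k)$. Since $\kappa\eta^2=\eta(1-\eta)$, the first claim follows by induction.

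For the second, take $f=Lx^2/2$ and $g=\alpha x^2/2$ on $\R$, and let $Z_k=y_k+is_k/\sqrt{L\alpha}$. The gap is $(L+\alpha)|Z_k|^2/2$, and $Z_{k+1}=(1-\eta_k+i\eta_k\sqrt\kappa)Z_k$. The squared modulus of this factor is at least $1-\eta$.
\end{proof}

\section{Conclusion}\label{sec:conc}
With predetermined weights, the exponents of $\kappa$ for one, two and three averages are $1$, $1$ and $1/2$. Randomization lowers the middle exponent to at most $3/4$. We do not know whether $3/4$ is optimal, or whether the faster Euclidean schedule of \cite{HZ} has an analogue for general $g$. Theorem \ref{thm:lower} concerns the relative error of the two maintained averages. It does not cover weights chosen from observed oracle answers or a separately computed output, and we have not optimized its logarithmic factor.

\appendix
\section{Analysis of Predetermined Weights}\label{app:lower}
Appending rounds of weight zero, we may assume that $N$ exceeds any fixed constant. Set
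\[
\Lambda=\lceil\log_2(8N)\rceil,\qquad\sigma=\Lambda^{-3},\qquad\delta=\sigma^3,\qquad R=\delta^{-9}.
\]
The symbol $c$ and the notation $O(\cdot)$ refer to positive absolute constants. We write $A\lesssim B$ for $A\le\Lambda^{O(1)}B$.

\subsection{Reduction to a periodic flow}
Suppose for now that all weights are below $1$, and repeat the schedule periodically. Draw it as a staircase in which round $k$ is a horizontal segment of length $-\log(1-\theta_k)$ followed by a vertical segment of length $-\log(1-\eta_k)$. Points of the staircase are called \emph{moments}. The horizontal and vertical distances between two moments are $t(\mu,\mu')$ and $\tau(\mu,\mu')$. With $q=-s$ and $G=g^*$, Algorithm \ref{alg:two} is exactly the flow
\begin{equation}\label{eq:flow}
dy=(\nabla G(q)-y)\,dt,\qquad dq=(-\nabla f(y)-q)\,d\tau
\end{equation}
along the staircase. The flow is invariant under
\[
(y,q,t,\tau,f,G)\mapsto(q,-y,\tau,t,G,f(-\,\cdot)),
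\]
so every construction below has a \emph{dual} version.

\begin{proposition}\label{prop:hard}
Suppose that one period has $t$-length and $\tau$-length at least $1/4$. For every $m$ there is a Euclidean instance with $L=1/\alpha\lesssim\sqrt N$ and primal-dual solution $(0,0)$ that has the following trajectory. It starts within the first $O(1)$ periods with gap at most $1$, and $\|(y,q)\|\ge N^{-1/4}/2$ at some moment between periods $m$ and $m+O(1)$.
\end{proposition}

\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
We may ignore boundedness of $\operatorname{dom}g$, because restricting $g$ to a large ball changes neither a finite trajectory nor its errors. Suppose that a) occurs on no instance. The instance $f=0$, $g=\frac\alpha2\|\cdot\|^2$ and its dual give $\prod_k(1-\theta_k)^2\le1/2$ and $\prod_k(1-\eta_k)^2\le1/2$. So both lengths of a period exceed $1/3$.

An update of $y$ with any weight increases $\phi$ by at most
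\[
\|\nabla f(y)-s\|\,\|X(s)-y\|+\tfrac L2\|X(s)-y\|^2\le2\kappa\gap(y,s),
\]
by \eqref{eq:gap}. The same bound holds for updates of $s$. A trajectory started as in Proposition \ref{prop:hard} therefore has gap at most $C(\kappa,N)2^{-j}$ throughout period $j$. Strong convexity gives $\|(y,q)\|^2\le2L\gap(y,s)$, which contradicts the proposition for large $m$.

If some weights equal $1$, fix such an $m$ and apply the proposition with those weights replaced by $1-\rho$. Both response maps are Lipschitz and vanish at $0$. Over $m+O(1)$ periods the two schedules thus give trajectories within $C(\kappa,N,m)\rho$ of each other, uniformly over the instances. A small $\rho$ gives the same contradiction.

For b), set $\eta_N=1$, which does not affect $y_N$. If b) never occurs, every full period after the first halves the primal error and ends with $s=\nabla f(y)$. The trajectory again converges at a uniform geometric rate, and the same argument applies.\qed

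\subsection{Particles and links}
We build $f$ and $G$ as sums of nonnegative convex terms that vanish at the origin. A term has \emph{curvature} $c_i$ in coordinate $i$ if its Bregman divergence for a displacement $\Delta$ is at most $\frac12\sum_ic_i\Delta_i^2$. Each coordinate is labeled primal or dual and occurs in $O(1)$ terms. All terms obey the following rule, with $f$ and $G$ exchanged for dual coordinates:
\begin{equation}\label{eq:curv}
\text{in a primal coordinate, terms of $f$ have curvature $\lesssim N$ and terms of $G$ have curvature $\lesssim1$.}
\end{equation}

A \emph{particle} is a primal coordinate with the term $\frac12(q_i)_+^2$ in $G$. It has position $y_i$, momentum $q_i$ and speed $(q_i)_+$, and it feels the force $-\partial_if$. New coordinates start at $y_i=q_i=0$, so positions are never negative. Multiplying $(y,q)$ by $\rho>0$ and replacing each term $F$ by $\rho^2F(\cdot/\rho)$ preserves \eqref{eq:flow} and all curvatures. We use this to normalize speeds.

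\begin{definition}
A \emph{packet} at a moment $\mu$ is a set of particles with positive momenta whose positions have been nondecreasing up to $\mu$. We require that the terms chosen so far exert no force on them after $\mu$, whatever further forces are applied to them after $\mu$. Restricting $q$ to these particles, the packet has \emph{energy} $\|q\|^2$, \emph{direction} $q/\|q\|$ and \emph{lag} $\max_iy_i/q_i$.
\end{definition}
Under forces parallel to its direction, a packet moves as a single particle. The next lemma uses the motion of existing coordinates to launch a new packet at a prescribed time.

\begin{lemma}[Link]\label{lem:link}
Let $\mu_1<\mu_2<\mu_3<\mu_4$, $T=t(\mu_1,\mu_2)>0$, $T'=t(\mu_3,\mu_4)>0$, $r>0$, $S\in[\delta,1]$ and $H\in[T,1/10]$. Assume that, for some $\mu'\in[\mu_1,\mu_3]$,
\begin{equation}\label{eq:timing}
\tau(\mu_2,\mu_3)\ge S,\quad\tau(\mu_3,\mu_4)\le\tfrac1{10},\quad\tau(\mu_1,\mu')\le\tfrac{HS}{10},\quad t(\mu',\mu_4)\le\tfrac H{10}.
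\end{equation}
For a unit vector $e$, let $u=\inner ey$, $\xi=\inner e{\nabla G(q)}$ and $u_1=u(\mu_1)$. Assume that $u_1\in[T/2,1/10]$ and that $0\le u\le u_1$ up to $\mu_1$. Assume also that, whenever a force of size at most $r\min\{1,10u/T\}$ is applied in direction $-e$ from $\mu_1$ on:
\begin{itemize}
\item[a)] $\xi\in[0,1]$ is nonincreasing after $\mu_1$, $\xi\ge1/2$ on $[\mu_1,\mu_2]$, and $u\ge u_1+T/8$ on $[\mu_2,\mu_4]$;
\item[b)] if the force equals $r$ on $[\mu_2,\mu_3]$, then $\xi=0$ from $\mu_3$ on and $u(\mu_3)\lesssim u_1$.
\end{itemize}
Let $v=\inner{e'}y$ for any positive unit vector $e'$ on new particles. Then there is a term $F(u,v)$ of $f$ that makes these particles a packet at $\mu_4$, with direction $e'$, lag at most $H$ and energy at least $cr(ST/H)^2$. Its curvature is $\lesssim r(1/T+1/T')$ in $u$ and $\lesssim1/T+1/T'$ in $v$.

The force on $v$ is zero before $\mu_1$, rises to a constant $\zeta$ that it keeps on $[\mu_2,\mu_3]$, is nonincreasing afterwards, and is zero from $\mu_4$ on. The size of the force on $u$ obeys the bound above and is nondecreasing up to $\mu_3$. These statements about forces remain true if the speed of $v$ is increased by an amount that is at most its momentum and is nondecreasing up to $\mu_3$.
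\end{lemma}
We call $[\mu_1,\mu_2]$ the \emph{compression} and $[\mu_3,\mu_4]$ the \emph{launch}.

\begin{proof}
Define $\beta,\zeta>0$ by $\zeta=\beta r$ and $\beta\zeta=(T/(100H))^2$. Let
\[
F(u,v)=\Phi\bigl(u-\beta v+\beta\Psi(v-\varrho u)\bigr).
\]
Here $\Phi=0$ up to $u_1$, and $\Phi'$ rises linearly to $r$ on $[u_1,u_1+T/10]$ and then stays constant. Likewise $\Psi=0$ up to $0$, and $\Psi'$ rises linearly to $1$ on $[0,\omega]$. The numbers $\varrho,\omega>0$ are chosen below, with $\beta\varrho\le1$. The function $F$ is convex. Its forces on $u$ and $v$ are $-\Phi'(1-\beta\varrho\Psi')$ and $\beta\Phi'(1-\Psi')$. The argument of $\Phi$ lies between $u-\beta v$ and $u$. This gives the bound on the first force and shows that $F$ is inactive up to $\mu_1$.

Let $p$ be the momentum of $v$ and $\bar p$ its running maximum. We have $0\le p\le\zeta\min\{1,\tau(\mu_1,\cdot)\}$, and the speed of $v$ lies in $[p,2p]$. By \eqref{eq:timing}, up to $\mu_4$,
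\begin{equation}\label{eq:v}
v\le\zeta HS/5+H\bar p/5\le\zeta H,\qquad\text{so}\qquad\beta v\le T/100.
\end{equation}
By a), $\Phi'=r$ on $[\mu_2,\mu_4]$.

First run the flow up to $\mu_3$ with $\Psi$ omitted. On $[\mu_1,\mu_2]$, the $t$-derivative of $u-\beta v$ is at least $1/2-1/5-2\beta\zeta>0$. So the forces, $p$ and the speed of $v$ are nondecreasing up to $\mu_3$. Since $\xi$ is nonincreasing, the ratio $v/u$ is nondecreasing too. Set $\varrho=v(\mu_3)/u(\mu_3)$. Then $\Psi$ is indeed inactive up to $\mu_3$. Also $\varrho\le8\zeta H/T$, which gives $\beta\varrho\le1$ and $\varrho^2\le r$.

We have $p(\mu_3)\ge\zeta(1-e^{-S})$, so $p\ge0.9\bar p\ge\zeta S/2$ during the launch. There \eqref{eq:v} gives $v\le Hp$. This proves the bounds on energy and lag. Since $\xi=0$ by b), both $v$ and $v-\varrho u$ increase during the launch, and $v-\varrho u\ge\zeta ST'/4$ at $\mu_4$.

After $\mu_3$, the quantity $e^tu$ is constant and $e^tv$ is nondecreasing, whatever forces act on the new particles. Hence, from $\mu_4$ on,
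\[
\frac{v-\varrho u}u\ge\frac{\zeta ST'}{4u(\mu_3)}=:\frac\omega{u_1}.
\]
If $u\ge u_1$, then $\Psi'=1$. If $u<u_1$, then $\Phi'=0$. In both cases there is no force on $v$.

Finally, the part of the Hessian containing $\Phi''$ has curvature $O(r/T)$ in $u$ and $O(\beta^2r/T)=O(1/T)$ in $v$. The part containing $\Psi''$ has curvature $O(\varrho^2\zeta/\omega)$ in $u$ and $O(\zeta/\omega)$ in $v$, and $\zeta/\omega\lesssim1/T'$.
\end{proof}

\subsection{Gaining energy}
A \emph{checkpoint} of size $T$, where $1/N\lesssim T\le\sigma$, is a stretch of $t$-length $T$ and $\tau$-length at most $\delta/100$ that meets $\lesssim NT$ horizontal segments. We cut it into consecutive parts $I_1,\dots,I_8$ of equal $t$-length.

We use the interpolation theorem of \cite{THG}. Finitely many triples $(y_i,F_i,z_i)$ are points, values and gradients of an $L$-smooth convex function on Euclidean space if and only if, for all $i,j$,
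\begin{equation}\label{eq:interp}
F_i-F_j-\inner{z_j}{y_i-y_j}\ge\|z_i-z_j\|^2/(2L).
\end{equation}

\begin{lemma}[Amplifier]\label{lem:amp}
Suppose that $I_3$ and $I_5$ have $\tau$-length at least $1/R$, and let $\gamma=1/(10R)$. Suppose that at the end of $I_1$ we have a packet with direction $(\sqrt{1-2\gamma^2},\gamma,\gamma)$ and lag $O(\sigma)$. Then terms obeying \eqref{eq:curv} produce, at the end of $I_6$, a packet with lag $O(T)$ and at least $R$ times the energy.
\end{lemma}
\begin{proof}
Normalize the energy to $1$. Let $\lambda=KN$, where $K$ is a power of $\Lambda$ chosen last. In this proof, the factors hidden by $\lesssim$ do not depend on $K$.

\smallskip
\emph{Step 1: a reference coordinate.}
Add a primal coordinate $(y^0,q^0)$ whose term in $G$ has derivative $\min\{(q^0)_+,\gamma\}$. Let $u$ be the position of the first particle. Add to $f$ a function of $u-y^0$ whose derivative rises from $0$ to $1$ over a length $T/100$, starting at the present value of $u$. For the rest of the checkpoint, $u-y^0$ increases at rate at least $1/2$. So the force on $y^0$ equals $1$ after $I_2$, and $q^0\ge5\gamma$ at the end of $I_3$. The speed of $y^0$ then stays exactly $\gamma$ in the checkpoint, provided that additional backward forces have $\tau$-integral at most $4\gamma$.

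Measure $t$ and $\tau$ from the end of $I_3$, and put $A=e^t$ and $B=e^\tau$. Both are close to $1$ in the checkpoint. Let $\bar y\le\gamma/2$ be the value of $y^0$ at the end of $I_3$, and define the affine function
\[
o(y)=(\gamma-y^0)/(\gamma-\bar y).
\]
Then $o\ge1$ earlier, $o=1/A$ in the rest of the checkpoint, and $o\ge1/A$ at all later moments.

Introduce the clocks $da=dA/B$ and $db=dB/A$. Cut $I_5$ into $R^4$ stretches of equal $a$-length $\bar a\le T/(4R^4)$. One of them, $I_*$, has $b$-length $\gtrsim1$.

\smallskip
\emph{Step 2: an oscillator made of collisions.}
Consider the scalar system
\begin{equation}\label{eq:osc}
dY=V\,da,\qquad dV=-\lambda Y\,db,
\end{equation}
started from $(Y,V)=(0,1)$ at a moment in $I_4\cup I_5$. Let $V_0=1,V_1,V_2,\dots$ be the values of $|V|$ at the successive zeros of $Y$. Let $d_i$ be the $a$-length of the $i$th half-oscillation. Suppose that the first $j$ half-oscillations end before $I_6$ does, that $V_i\le R^4$ for $i<j$, and that $d_1+\dots+d_{j-1}\le2\bar a$.

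Call one of the two slow particles of the packet particle $0$. Its value of $Bq$ is a constant $\varsigma\in[\gamma/2,\gamma]$. Add particles $1,\dots,j$, and add to $f$ the \emph{walls}
\[
\tfrac\lambda2(w_i)_+^2,\qquad w_i=\inner{p_i}y-h_i\,o(y),\qquad p_i=\frac{\sqrt{V_{i-1}}\,e_{i-1}-\sqrt{V_i}\,e_i}{\sqrt{V_{i-1}+V_i}}\qquad(1\le i\le j).
\]
Here $e_i$ is the basis vector of particle $i$, and $h_i\ge0$ makes $w_i$ vanish when half-oscillation $i$ begins.

We claim that wall $i$ is active only during half-oscillation $i$, and that there
\begin{equation}\label{eq:wall}
Aw_i=\varsigma|Y|/\sqrt{V_{i-1}+V_i}.
\end{equation}
Inductively, particle $i-1$ arrives with $Bq=\varsigma\sqrt{V_{i-1}}$ and particle $i$ is at rest. While wall $i$ is active, the pair $(Aw_i,B\inner{p_i}q)$ solves \eqref{eq:osc}, which gives \eqref{eq:wall}. The total change of $Bq$ is $-\varsigma\sqrt{V_{i-1}+V_i}\,p_i$. So particle $i-1$ stops exactly, and particle $i$ leaves with $Bq=\varsigma\sqrt{V_i}$. Before this collision, $\inner{p_i}{Ay}$ is nondecreasing, and afterwards it is nonincreasing. The bounds on $o$ then give $w_i\le0$ at all other moments. This stays true if forces are later applied to particle $j$.

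It remains to check the proviso of Step 1. Put $d_0=O(\sigma)$ to account for the initial lag. Then $h_i\le\varsigma V_{i-1}d_{i-1}/\sqrt{V_{i-1}+V_i}$. The backward force on $y^0$ therefore has $\tau$-integral at most
\[
(2/\gamma)\,\varsigma^2\textstyle\sum_iV_{i-1}d_{i-1}=O(\gamma\sigma),
\]
as required. Also $\sum_ih_i=O(\gamma\sigma)$, so the sum of the walls is $O(\lambda)$-smooth.

\smallskip
\emph{Step 3: the unstable case.}
Let $m=\lceil2\sqrt{\lambda\bar a}\rceil$ and $\ell=\bar a/m$. For large $K$ we have
\[
m/16\le\lambda\ell\le m/4,\qquad m^2\gtrsim KNT\gtrsim K.
\]
Cut $I_*$ into $m$ \emph{cells} of $a$-length $\ell$, and do the same for the stretch of $a$-length $\bar a$ preceding it. One of the preceding cells has $b$-length at most $1/m$. Start two solutions $(Y^1,V^1)$ and $(Y^2,V^2)$ of \eqref{eq:osc} from $(0,1)$ at its two ends. In that cell $3/4\le V^1\le1$. Hence the conserved quantity $J=Y^1V^2-Y^2V^1$ lies in $[3\ell/4,\ell]$.

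Suppose that $|V|$ reaches $R^4$ for one of the solutions by the end of $I_*$. At the first such moment, $|Y|\le2R^4\bar a$ and $Y$ is moving toward zero. It arrives within a further $a$-length $2\bar a$. Apply Step 2 up to that zero. The last particle is a packet with lag $O(T)$ and energy at least $c\gamma^2R^4\ge R$, and we are done.

\smallskip
\emph{Step 4: slack in the stable case.}
Otherwise, apply Step 2 to both solutions, using the two slow particles and all half-oscillations completed by the end of $I_*$. Let $F_0$ be the sum of all these walls. Put $Z=Y^1+iY^2$ and $W=V^1+iV^2$. On $I_*$,
\[
|W|\le2R^4,\qquad|Z|\ge J/|W|\gtrsim\ell,\qquad d\arg Z=J|Z|^{-2}\,da.
\]
On a stretch of $I_*$ that contains $\mu$ and has $a$-length at most $|Z(\mu)|/(4R^4)$, we have $|Z-Z(\mu)|\le|Z(\mu)|/2$. By \eqref{eq:osc}, its $b$-length is at most $8R^4/(\lambda|Z(\mu)|)$. It follows that every cell of $I_*$ has $b$-length $\lesssim1/m$.

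Call a cell of $I_*$ \emph{rich} if its $b$-length is at least half the average. There are $\gtrsim m$ rich cells. The same estimate gives $|Z|\lesssim\ell$ on a rich cell, and hence within three cells of it. There $\arg Z$ increases at rate $\gtrsim1/\ell$.

A \emph{triple} is a rich cell together with its two neighbors. Only $\lesssim1$ triples come within two cells, or within angle $3\pi$, of an end of $I_*$. For large $K$ we can thus choose $\gtrsim m$ disjoint triples that do not.

Let $\mu$ lie in a chosen triple, let $\mu'$ be any moment, and put $\Delta=\min\{|a(\mu)-a(\mu')|,\ell\}$. Let $D$ be the Bregman divergence of $F_0$ between the two positions, in either order. We claim that
\begin{equation}\label{eq:slack}
D\ge\frac\lambda2\sum_{\text{walls}}\bigl(w_i(\mu)_+-w_i(\mu')_+\bigr)^2\gtrsim\lambda\Delta^2.
\end{equation}
Suppose that $\mu'\in I_*$ and that $Z$ turns by an angle $\varphi<\pi$ between the two moments. Then $\varphi\gtrsim\Delta/\ell$, and by \eqref{eq:wall} the sum is
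\[
\gtrsim|(Z/A)(\mu)-(Z/A)(\mu')|^2\gtrsim|Z(\mu)|^2\sin^2\min\{\varphi,\pi/2\}\gtrsim\Delta^2.
\]
In every other case, no wall is active at both moments, and the sum is $\gtrsim|Z(\mu)|^2\gtrsim\ell^2$. This case also covers the origin in place of $y(\mu')$, with $\Delta=\ell$.

\smallskip
\emph{Step 5: spending the slack.}
Let $\ell_1,\dots,\ell_k$ be the $a$-lengths of the horizontal pieces in the first cell of a chosen triple, so that $\sum_j\ell_j=\ell$. For each piece add a particle with position $v_j$, and prescribe a forward force $r_j$ on it. The force is zero until piece $j$ ends. It then equals $\vartheta\lambda\ell_j$ until the rich cell ends, decreases to zero linearly in $a$ over the third cell, and stays zero. The factor $\vartheta\le1$ is chosen below.

The position $v_j$ is nondecreasing through $I_6$. The triple has $b$-length $\lesssim1/m$, so $v_j\lesssim\vartheta\ell_j$ within it. Define
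\[
F_j(\mu)=\int_\mu^\infty r_j\,dv_j\quad\text{after piece $j$},\qquad F_j(\mu)=0\quad\text{before it}.
\]
To the positions on vertical segments, assign the values $F_0+\sum_jF_j$ and the gradients $(\nabla F_0,(-r_j)_j)$, where $j$ ranges over all chosen triples. To the origin, assign value and gradient zero. We verify \eqref{eq:interp}. Particle $j$ contributes to its left side the amount
\[
Q_j=F_j(\mu')-F_j(\mu)+r_j(\mu)\bigl(v_j(\mu')-v_j(\mu)\bigr).
\]
If $r_j(\mu)=0$, then $Q_j=F_j(\mu')\ge0$. If both moments lie after piece $j$ and at most one cell beyond the triple, then $Q_j=\int_\mu^{\mu'}(r_j(\mu)-r_j)\,dv_j\ge0$ by monotonicity. In the remaining cases, $\mu$ lies in the triple, and either piece $j$ lies between the moments or $\Delta=\ell$. There $v_j(\mu')\ge0$ gives $-Q_j\lesssim\vartheta^2\lambda\ell_j^2$.

The squared lengths of these exceptional pieces sum to at most $\Delta^2$, and at most two triples matter for any pair of moments. Hence
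\[
-\sum_jQ_j\lesssim\vartheta^2\lambda\Delta^2,\qquad\sum_j\bigl(r_j(\mu)-r_j(\mu')\bigr)^2=O(\lambda^2\Delta^2).
\]
Both sums vanish if neither moment lies in a chosen triple. By \eqref{eq:slack}, we can choose $\vartheta\gtrsim1$ so that the left side of \eqref{eq:interp} is at least $D/2$, while the squared difference of gradients is $\lesssim\lambda D$.

So \eqref{eq:interp} holds with a constant $\lesssim\lambda$, whatever forces are applied to the new particles after $I_6$. Once the whole finite trajectory has been specified, we replace $F_0$ by an interpolating function. This realizes the prescribed forces.

\smallskip
\emph{Step 6: the gain.}
The particles of Step 5 form a packet with lag $O(T)$. The rich cell gives particle $j$ momentum $\gtrsim\lambda\ell_j/m\gtrsim\ell_j/\ell$. A triple with $k$ pieces thus contributes energy $\gtrsim1/k$. There are $\gtrsim m$ triples. Their first cells are separated by vertical segments, so they have $\lesssim NT$ pieces in total. By Cauchy--Schwarz, the energy is $\gtrsim m^2/(NT)\gtrsim K$. This exceeds $R$ when $K$ is a sufficiently large fixed power of $\Lambda$.
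\end{proof}

\subsection{Passing through a window}
A \emph{window} is a stretch of $t$-length $W\in\{\delta,\sigma\}$. Its $\tau$-length is arbitrary.

\begin{lemma}\label{lem:window}
Every window contains a checkpoint, of some size $T$, and has an associated direction, with the following property. Suppose that a packet with that direction and lag $O(\sigma)$ is given at the end of the part $I_1$ of this checkpoint. Let $I'$ be a stretch of $t$-length $\gtrsim1/N$ and $\tau$-length at most $1/10$. Suppose that $I'$ begins at $\tau$-distance at least $\delta$ after the window and ends at $t$-distance $O(W)$ after it. Then terms obeying \eqref{eq:curv} launch on $I'$ a packet with lag $O(\sigma)$ and at least $\delta^{-4}/T$ times the energy.
\end{lemma}
We call this $I_1$ the \emph{entrance} of the window, and $T$ its \emph{scale}.

\begin{proof}
\emph{Choice of checkpoints.}
The window is shorter than a period, so it meets at most $N+1$ horizontal segments. Cut it into boxes where $\tau$ first reaches the multiples of $\delta/100$. Let box $j$ have $t$-length $T_j$ and $n_j$ horizontal segments. The boxes with $n_j\ge1$ and $T_j\ge Wn_j/(4N)$ carry $t$-length at least $W/2$. Sort them by the dyadic size of $T_j$ and by $j$ modulo $101$. Some class consists of $k$ boxes with $T\le T_j<2T$ and $kT\ge cW/\Lambda$, at mutual $\tau$-distances at least $\delta$. The initial $t$-length $T$ of each is a checkpoint.

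If $k\le\Lambda$, use just one of them. In this case $W=O(\Lambda^2T)$. Otherwise some $\Lambda+1$ consecutive boxes of the class span $t$-length $O(\Lambda W/k)=O(\Lambda^2T)$, and we use the first $\Lambda$ of these.

\emph{Links.}
At each checkpoint used, do one of the following.
\begin{itemize}
\item If $I_3$ or $I_5$ has $\tau$-length below $1/R$, use it as the compression of a link with $r=R/4$.
\item Otherwise apply Lemma \ref{lem:amp}, and use $I_8$ as the compression of a link with $r=10/\delta$.
\end{itemize}
The launch is the part $I_1$ of the next checkpoint used, or $I'$ after the last one. In Lemma \ref{lem:link}, take $S=\delta$, $\mu'=\mu_1$ and $H=10\,t(\mu_1,\mu_4)$, and normalize the speed at $\mu_1$ to $1$. Then \eqref{eq:timing} holds.

The packet moves freely during the part preceding the compression, so $u_1\ge T/16$. We have $r\,\tau(\mu_1,\mu_2)\le1/4$, so $\xi\ge1/2$ in the compression and $u(\mu_2)\ge u_1+T/32$. Afterwards $u$ decays at most by the factor $e^{-t}$. Condition a) therefore follows from
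\[
(u_1+T)\,t(\mu_2,\mu_4)=O(\sigma\Lambda^2T)=O(T/\Lambda).
\]
Indeed, the two factors on the left are $O(\sigma)$ and $O(\Lambda^2T)$ at the first checkpoint, and $O(\Lambda^2T)$ and $O(\sigma)$ at later ones. Since $r\ge10/\delta$, the packet stops within $\tau$-distance $\delta$ after $\mu_2$. This is within $t$-distance $O(\Lambda^2T)$; for the last checkpoint of a group, use the spare box. So b) holds.

\emph{Energy.}
Each checkpoint multiplies the energy by at least $cR\delta^2(T/H)^2$. When $H=O(\Lambda^2T)$, this is at least $\delta^{-6}$. With a single checkpoint we have $T\ge\delta^2$, and the claim follows. With $\Lambda$ checkpoints, the last factor is at least $N^{-2}$. The product is then at least $\delta^{-6(\Lambda-1)}N^{-2}\ge\delta^{-4}/T$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:hard}}
Cut the staircase into blocks, each ending as soon as one of the clocks has advanced by $\sigma$. A \emph{$\tau$-run} is a maximal sequence of blocks ended by $\tau$. Its two \emph{margins} are its initial and final stretches of $\tau$-length $\sigma/4$. Each has $t$-length at most $\sigma$. The rest is its \emph{core}. The run is \emph{heavy} if its core has $t$-length greater than $\delta$, and \emph{light} otherwise. Define $t$-runs dually. An infinite run is heavy and has no final margin.

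The construction moves among the following two states and their duals.
\begin{itemize}
\item[(I)] There is a packet with lag $O(\sigma)$ and energy at least $\delta^4T$ at the end of the entrance of the first window of a heavy $\tau$-run. Here $T$ is the scale of that window.
\item[(II)] There is a packet with lag $O(\sigma)$ and energy at least $1/2$ at the start of the core of a light $t$-run.
\end{itemize}
Each link is given the direction required at its destination.

\smallskip
\emph{From state (I).}
The final margin contains a \emph{rest}, meaning a stretch of $\tau$-length $\delta$ and $t$-length at most $8\delta$. The last window is the stretch of $t$-length $\delta$ that ends where the rest begins. It starts after the initial margin, because the run is heavy. Before it, place windows of length $\sigma$ at $t$-distances $0,4\sigma,8\sigma,\dots$ from the start of the core, as long as they end at least $3\sigma$ before the last window. An infinite run has only these windows.

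Consecutive windows are at $t$-distance $O(\sigma)$ and are separated by a whole block. So Lemma \ref{lem:window} carries the packet from each entrance to the next. After the last window, launch on the stretch of $t$-length $\delta$ following the rest. Every window delivers energy at least $1$. If the next $t$-run is light, the packet moves freely to its core while both clocks advance by $O(\sigma)$, and we reach (II). If it is heavy, we switch as described below.

\smallskip
\emph{From state (II).}
Apply Lemma \ref{lem:link} with the compression between $t$-distances $\sigma/4$ and $\sigma/2$ into the core. Take $r=1/(4\delta)$ and $S=\sigma/4$, let $\mu'$ be the end of the core, and let $H$ be a large constant times $\sigma$. If the next $\tau$-run is heavy, launch at the entrance of its first window. If it is light, launch on the first $t$-length $\delta$ of the $t$-run after it.

In both cases $t(\mu',\mu_4)=O(\sigma)$ and $\tau(\mu_1,\mu')\le\delta=\sigma^3$, so \eqref{eq:timing} holds. The normalized speed stays above $1/2$ throughout the core. So $u\ge u_1+\sigma/16$ on $[\mu_2,\mu']$, where $\sigma/8\le u_1=O(\sigma)$. This lower bound decays by only $O(\sigma^2)$ before $\mu_4$, which gives a). The packet stops by the end of the initial margin of the next run, and $u\le1\lesssim u_1$, which gives b).

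The energy is multiplied by at least $c\sigma^2/\delta=c/\sigma$, so it is now at least $1$. If the $\tau$-run is heavy, we reach (I). If it and the following $t$-run are both light, we reach (II). Otherwise we switch.

\smallskip
\emph{The switch.}
In both remaining cases, a link launches before the core of a heavy $t$-run. Let it act on a single new particle, with momentum $p$. This particle feels a constant force $\zeta\ge1$ on $[\mu_2,\mu_3]$. We apply the dual of Lemma \ref{lem:link}, in which $u=p/\zeta$ and $\xi$ is the force on the particle divided by $\zeta$. Call its moments $\nu_1,\dots,\nu_4,\nu'$, and let $\tilde T=\tau(\nu_1,\nu_2)$.
\begin{itemize}
\item Coming from (I), take $\tilde T=\delta/2$. Put $\nu_1$ at $\tau$-distance $\delta/2$ after $\mu_2$, and $\nu'$ at the end of the rest.
\item Coming from (II), take $\tilde T=\sigma/4$. Put $\nu_1$ and $\nu'$ at the two ends of the core of the light $\tau$-run.
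\end{itemize}
The launch $[\nu_3,\nu_4]$ is the entrance of the first dual window of the heavy $t$-run. Let $T$ be its scale. Take $S=\sigma/4$ and $r=\min\{\tilde T/10,T/8\}$, and let $H$ be a large constant times $\sigma$.

We have $t(\nu_2,\nu_3)\ge\sigma/4$, $t(\nu_1,\nu')\le9\delta$ and $\tau(\nu',\nu_4)=O(\sigma)$, so the dual of \eqref{eq:timing} holds. Also $\tau(\mu_2,\nu_1)\ge\tilde T$ and $\tau(\mu_1,\nu_1)\le6\tilde T$, so $u_1\in[\tilde T/2,6\tilde T]$. On $[\nu_1,\mu_3]$ we have $\xi=1$, and hence $u\ge u_1+\tilde T/2$ on $[\nu_2,\mu_3]$. From there to $\nu_4$, $u$ decays at most by a factor $1-O(\sigma)$. Finally, $\xi$ is nonincreasing and vanishes from $\mu_4\le\nu_3$ on. Thus a) and b) hold.

The dual link acts on the particle by increasing its speed. The increase is at most $10rp/\tilde T\le p$ and is nondecreasing up to $\nu_3$. This is the perturbation allowed in Lemma \ref{lem:link}. There is no circularity: the force on the particle up to $\mu_3$ does not depend on the perturbation, and the constants $\varrho,\omega$ of the two links are chosen in time order, at $\mu_3$ and $\nu_3$.

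The new term of $G$ has curvature $\lesssim r(1/\tilde T+8/T)\lesssim1$ in $p$ and $\lesssim N$ in the new dual coordinates. So \eqref{eq:curv} holds. The dual packet has lag $O(\sigma)$ and energy at least $cr\tilde T^2\ge c\delta^3T\ge\delta^4T$. This is the dual of (I).

\smallskip
\emph{Start and end.}
By duality, assume that the first run is a heavy $\tau$-run or a light $t$-run. Start in (I) or (II) with $y=0$ and $q=e$, the required unit direction. Add the term $\frac12(-\inner ey)_+^2$ to $f$. It is never active, and it ensures $f^*(-e)\le1/2$. Since $G(e)=1/2$, the initial gap is at most $1$.

Between consecutive packets of energy at least $1/2$ there are $O(1)$ stretches, on each of which some clock advances by $O(\sigma)$. Each such stretch is shorter than a period. We can therefore stop at such a packet between periods $m$ and $m+O(1)$.

Finally, replace $(y_i,q_i)$ by $(N^{1/4}y_i,N^{-1/4}q_i)$ in primal coordinates, and use the inverse scaling in dual coordinates. This preserves the flow and the gap. By \eqref{eq:curv}, $f$ and $G$ become $L$-smooth with $L\lesssim\sqrt N$, so $g=G^*$ is $(1/L)$-strongly convex. Both $f$ and $G$ are minimized at the origin, so the solution is $(0,0)$. The final packet gives $\|(y,q)\|\ge N^{-1/4}/2$.\qed

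\section{Analysis of Random Weights}\label{app:upper}
\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
It suffices to show that one epoch halves the expected certificate from any state with $\chi_0\ge f^*(s_0)$. Translating and moving a linear term from $f$ to $g$, we may assume that the solution is $(0,0)$ and that $f,g,f^*,g^*$ are nonnegative and vanish at $0$. Rescale the norm so that $L=1/\alpha=\sqrt\kappa$. Smoothness and strong convexity give
\begin{equation}\label{eq:rho}
\rho(y,s):=\max\{\|y\|,\|X(s)\|,\|s\|_*,\|\nabla f(y)\|_*\}\le\sqrt{2L\gap(y,s)}.
\end{equation}
Write $\rho_k=\rho(y_k,s_k)$. An update with weight at most $2/n$ moves an average by at most $4\rho/n$ and its response by at most $4L\rho/n$. Since $L/n$ is small, all points below that are a few updates away from $(y_{k-1},s_{k-1})$ have $\rho\le2\rho_{k-1}$.

Define the payoff of the two best responses,
\[
K(s,y)=g(X(s))+\inner{\nabla f(y)}{X(s)}-f^*(\nabla f(y)).
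\]
We have $-s\in\partial g(X(s))$ and $y\in\partial f^*(\nabla f(y))$. On points with $\rho(y,s)\le\rho$, it follows that $|K|\le2\rho^2$ and that $K$ is $2L\rho$-Lipschitz in each argument. Moreover,
\begin{equation}\label{eq:mixed}
|K(s,y)-K(s',y)-K(s,y')+K(s',y')|\le L^2\|s-s'\|_*\|y-y'\|.
\end{equation}

Extend the epoch by one virtual round. For $a\in[a_{k-1},a_k]$ and $b\in[b_{k-1},b_k]$, put $\hat x(a)=X(s_{k-1})$ and $\hat z(b)=\nabla f(y_k)$. Define
\begin{align*}
y(a)&=\frac1a\Bigl(ny_0+\int_n^a\hat x\Bigr),&P(a)&=af(y(a))+ng(y_0)+\int_n^ag(\hat x),\\
s(b)&=\frac1b\Bigl(ns_0+\int_n^b\hat z\Bigr),&Q(b)&=bg^*(-s(b))+n\chi_0+\int_n^bf^*(\hat z).
\end{align*}
Then $y(a_k)=y_k$ and $s(b_k)=s_k$. By Fenchel's equality, on the intervals above,
\[
P'(a)=K(s_{k-1},y(a)),\qquad Q'(b)=-K(s(b),y_k).
\]
Let $\mathcal E_k=P(a_k)+Q(b_k)$. Jensen's inequality and \eqref{eq:rho} give
\begin{equation}\label{eq:energy}
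\mathcal E_0=n\cC_0,\qquad\mathcal E_k\ge(n+k-1)\cC_k,\qquad\rho_k^2\le2L\mathcal E_k/n.
\end{equation}

Put $e_k=(L\rho_{k-1}/n)^2$. We claim that
\begin{align}
\E[P(n+k)-P(n+k-1)]&=\tfrac12\E[K(s_{k-1},y_k)+K(s_k,y_k)]+O(\E e_k),\label{eq:P}\\
\E[Q(n+k)-Q(n+k-1)]&=-\tfrac12\E[K(s_k,y_k)+K(s_k,y_{k+1})]+O(\E e_k).\label{eq:Q}
\end{align}
For \eqref{eq:P}, condition on the first $k-1$ rounds and on $b_k$. Let $I=[n+k-1,n+k]$. Let $\bar y(a)$ be the path obtained by continuing to average in $X(s_{k-1})$ throughout $I$, so that $y_k=\bar y(a_k)$. Set
\[
y^\circ=\bar y(n+k-1),\quad s^\circ=(1-\eta_k)s_{k-1}+\eta_k\nabla f(y^\circ),\quad\Delta=K(s^\circ,y^\circ)-K(s_{k-1},y^\circ).
\]
None of $\bar y,y^\circ,s^\circ,\Delta$ depends on $a_k$. Both $\|s_k-s^\circ\|_*$ and $\sup_I\|y-\bar y\|$ are $O(L\rho_{k-1}/n^2)$. The Lipschitz bound and \eqref{eq:mixed} therefore give
\[
K(s_k,y(a))=K(s_{k-1},\bar y(a))+\Delta+O(e_k)\qquad(a\in I).
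\]
Consequently,
\begin{align*}
P(n+k)-P(n+k-1)&=\int_IK(s_{k-1},\bar y(a))\,da+(n+k-a_k)\Delta+O(e_k),\\
\tfrac12[K(s_{k-1},y_k)+K(s_k,y_k)]&=K(s_{k-1},\bar y(a_k))+\tfrac12\Delta+O(e_k).
\end{align*}
Since $a_k$ is uniform on $I$, the main terms have equal means. This proves \eqref{eq:P}. Exchanging the players proves \eqref{eq:Q}, where we condition on $a_1,\dots,a_{k+1}$ and $b_1,\dots,b_{k-1}$.

Sum \eqref{eq:P} and \eqref{eq:Q} over the first $k$ rounds. The payoffs telescope to $\frac12\E[K(s_0,y_1)-K(s_k,y_{k+1})]$. Also, $\mathcal E_k$ differs from $P(n+k)+Q(n+k)$ by $O(\rho_{k-1}^2)$. By \eqref{eq:energy},
\[
\E\mathcal E_k\le\mathcal E_0+O\Bigl(\frac Ln+\frac{kL^3}{n^3}\Bigr)\max_{j<k}\E\mathcal E_j.
\]
For $k\le3n+1$ and $n\ge CL^{3/2}=C\kappa^{3/4}$, the coefficient is at most $1/2$. By induction, $\E\mathcal E_k\le2\mathcal E_0$. Thus $4n\,\E\cC_{3n+1}\le2n\cC_0$, as required. The bound on the expected running time follows from Markov's inequality.\qed

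\end{document}
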